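\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Degree-Robust Auxiliary Space Preconditioning for Trimmed B-Splines: $\bm H(\bm{curl},\Omega)$ and $\bm H(div,\Omega)$ Problems on Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Hiptmair--Xu preconditioner for the $\bm{curl}$--$\bm{curl}$ and $\bm{grad}$--$div$ problems, discretized by tensor-product splines restricted to a Lipschitz subdomain of the unit cube. Cut elements need not be stabilized. Boundary conditions are either natural or essential, the latter being imposed weakly on the trimmed boundary. The condition number is bounded independently of the mesh size, the zeroth-order parameter, the spline degree $p$, the positions and multiplicities of the knots, and the cut. The preconditioner combines lowest-order Poisson solvers, tensor-product solvers on boxes of size $O(\delta)$, and one exact solve in a layer of width $O(\delta)$ along the trimmed boundary. We require $\delta\ge 50H(1+\log(p+1))$, where $H$ is the largest support length of a univariate B-spline. For nontrivial topology, a space of fixed dimension is added and $\delta$ must lie below a threshold depending on the domain. Lower bounds show that, for this construction, the factor $\log p$ is needed both in the size of the boxes and in the width of the layer.
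\end{abstract}

\section{Introduction}

Isogeometric Analysis (IgA) \cite{HCB} discretizes partial differential equations with the splines of computer-aided design. Tensor-product splines form a de Rham complex for every degree and smoothness \cite{BRSV}, which makes them attractive in electromagnetism and fluid mechanics. Design geometries are usually \emph{trimmed}: only a subdomain $\Omega$ of the parametric cube is kept, and its boundary ignores the knot lines. The linear systems then become ill-conditioned through small elements, high degree, and small intersections of elements with $\Omega$.

Many preconditioners are available without trimming. For scalar problems they include overlapping Schwarz methods \cite{BCPS}, degree-robust multigrid \cite{HT} and fast diagonalization \cite{ST}. For vector problems there are solvers based on spectral symbols \cite{MMRSS} and preconditioners for the mass matrix of $1$-forms \cite{KLSTV}.

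Less is known for unfitted meshes. Schwarz preconditioners for small cuts were proposed in \cite{PVB}, and counterexamples to the robustness of several such strategies are given in \cite{VMAV}. Gross and Reusken \cite{GR} proved that a splitting into interior and boundary strip unknowns is stable for stabilized scalar elements of fixed degree. A global solve on the interface unknowns appears in \cite{LGR}. Badia and Manyer \cite{BM} proposed multigrid and auxiliary space preconditioners for stabilized unfitted de Rham complexes. They tested them numerically and left the analysis open.

The model problems of this paper are
\[
\bm{curl}\,\bm{curl}\,\bm u+\tau\bm u=\bm f
\qquad\text{and}\qquad
-\bm{grad}\,div\,\bm u+\tau\bm u=\bm f\qquad\text{in }\Omega,
\]
with $\tau>0$. In terms of differential $k$-forms, both lead to the inner product
\begin{equation}\label{eq:model}
(u,v)_{\tau,\Omega}=(du,dv)_{L^2(\Omega)}+\tau(u,v)_{L^2(\Omega)}.
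\end{equation}
The Auxiliary Space Preconditioning (ASP) method of Hiptmair and Xu \cite{HX} handles the large kernel of $d$ through a discrete regular decomposition; see \cite{GNV} for general $k$. El Akri, Jbilou and Ratnani \cite{EJR} carried it over to splines. Their main theorem bounds the condition number independently of the mesh size and of $\tau$, when $\Omega$ is the whole square or cube. The bound depends on the degree and on the regularity of the mesh. They treat the dependence on the degree numerically, and they leave general domains open.

We prove a bound that is uniform in the degree and the knots as well, and that holds on every Lipschitz subdomain of the cube. Let $p$ be the largest degree and $H$ the largest support length of a univariate B-spline. The preconditioner $B$ depends on a length $\delta$. Its smoother solves problems on boxes of side $2\delta$, and one problem in a layer of width $3\delta$ along the trimmed boundary. The results are the following.
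\begin{itemize}
\item If $50H(1+\log(p+1))\le\delta\le\delta_0(\Omega)$, then $\kappa(BA)\le C$. The constant depends only on $\Omega$ and on the coercivity and continuity constants of the bilinear form (Theorem \ref{th:main}). For contractible domains and $k\ge1$ one has $\delta_0=1$.
\item For maximally smooth splines on uniform knots, boxes and layer therefore need to be only $O(p\log p)$ elements wide. If either is $o(p\log p)$ elements wide, the uniform bound fails (Theorem \ref{th:sharp}).
\end{itemize}
To our knowledge, the literature contains no bound uniform in both the cut and the degree for trimmed spline discretizations of these problems.

The proof in \cite{EJR} uses an inverse inequality and the stability of the B-spline basis. Neither is uniform in our setting. We replace them by a cut-off operator that acts within a univariate spline space and is bounded in $L^2$ and $H^1$ by absolute constants (Lemma \ref{lem:cut}). No projection onto the trimmed space is needed.

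Section \ref{sec:prel} fixes the setting. Section \ref{sec:asp} proves the discrete decomposition and the main theorem. Section \ref{sec:sharp} contains the lower bounds, and Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prel}

We first give the continuous regular decomposition, then the abstract ASP theory, and finally the discrete problem.

\subsection{Functional Spaces and Regular Decomposition}

Let $n\ge2$, $Q=(0,1)^n$, and let $\Omega\subset Q$ be a Lipschitz domain. The choice $\Omega=Q$ is allowed. Fix $0\le k\le n-1$; forms of degree $-1$ are zero. For $n=3$, the values $k=1$ and $k=2$ give the two model problems. We write $\|\cdot\|_U$ and $\|\cdot\|_{1,U}$ for the norms of $L^2(U)$ and $H^1(U)$, and $\|\cdot\|_{\tau,U}$ for the norm given by \eqref{eq:model} on $U$. Distances are measured in the maximum norm.

We distinguish the natural case (N) and the essential case (E), and set
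\[
\mathcal H^s=H^s(\Omega)\ \text{ in case (N)},\qquad
\mathcal H^s=\{v\in H^s(\mathbb R^n):\operatorname{supp}v\subset\overline\Omega\}\ \text{ in case (E)}.
\]
In case (E), $\mathcal H^1=H^1_0(\Omega)$, $\mathcal H^0=L^2(\Omega)$ and $\mathcal H^{-1}=H^1(\Omega)'$, and derivatives on this scale are taken in $\mathbb R^n$. The space of $l$-forms with coefficients in $\mathcal H^s$ is $\mathcal H^s\Lambda^l$.

\begin{theorem}[{Costabel and McIntosh \cite[Theorem 4.6]{CM}}]\label{th:CM}
In both cases there are operators $\mathcal R:\mathcal H^s\Lambda^l\to\mathcal H^{s+1}\Lambda^{l-1}$ and $\mathcal L:\mathcal H^s\Lambda^l\to\mathcal H^t\Lambda^l$, independent of $s,t\in\mathbb R$ and bounded for all $s,t$, such that $d\mathcal R+\mathcal Rd=I-\mathcal L$.
\end{theorem}

On the closed forms in $\mathcal H^s\Lambda^l$, the operator $d\mathcal R$ is a compact perturbation of the identity. Hence $d\mathcal H^{s+1}\Lambda^{l-1}$ is a closed subspace of finite codimension in these closed forms.

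We fix a complement $Z$ of $d\mathcal H^1\Lambda^{k-1}$ in the closed forms of $\mathcal H^0\Lambda^k$. We choose for it a basis of smooth forms on $\mathbb R^n$ that are closed near $\overline\Omega$ and, in case (E), have compact support in $\Omega$. This is possible because such forms are dense among the closed ones: one pulls back by the flow of a smooth field transversal to $\partial\Omega$ and then mollifies. The dimension of $Z$ is a Betti number of $\Omega$, and $Z=\{0\}$ if $\Omega$ is contractible and $k\ge1$.

Choose $\delta_0\in(0,1]$ so that the elements of $Z$ are closed within distance $3\delta_0$ of $\Omega$ and, in case (E), vanish within distance $3\delta_0$ of $\mathbb R^n\setminus\Omega$. If $Z=\{0\}$, take $\delta_0=1$.

For $0<\delta\le1$, and with $\bm n\wedge u$ denoting the tangential trace, put
\[
\mathcal E(u)^2=\|du\|_\Omega^2\ \text{ in case (N)},\qquad
\mathcal E(u)^2=\|du\|_\Omega^2+\delta^{-1}\|\bm n\wedge u\|_{\partial\Omega}^2\ \text{ in case (E)}.
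\]
The next statement allows the boundary condition to hold only approximately.

\begin{proposition}[Regular decomposition]\label{prop:reg}
Let $u\in L^2\Lambda^k(\Omega)$ with $\mathcal E(u)<\infty$. There are $\varphi\in\mathcal H^1\Lambda^k$, $\psi\in\mathcal H^1\Lambda^{k-1}$, $z\in Z$ and $e\in L^2\Lambda^k(\Omega)$ such that $u=\varphi+d\psi+z+e$ in $\Omega$ and
\[
\|\varphi\|_{1,\Omega}+\delta^{-1}\|e\|_\Omega\le C\mathcal E(u),\qquad
\|\psi\|_{1,\Omega}+\|z\|_\Omega\le C\|u\|_\Omega ,
\]
where $C$ depends only on $\Omega$ and $Z$.
\end{proposition}

\begin{proof}
Let $f\in\mathcal H^{-1}\Lambda^{k+1}$ be the derivative of $u\in\mathcal H^0\Lambda^k$. We first write $f=f_0+f_1$ with
\[
\|f_0\|_\Omega+\delta^{-1}\|f_1\|_{\mathcal H^{-1}}\le C\mathcal E(u).
\]
In case (N), take $f_1=0$. In case (E), Green's formula and the trace inequality $\|w\|_{\partial\Omega}^2\le C\|w\|_\Omega\|w\|_{1,\Omega}$ give
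\[
|\langle f,w\rangle|=|(du,w)_\Omega-(\bm n\wedge u,w)_{\partial\Omega}|
\le C\mathcal E(u)\big(\|w\|_\Omega+\delta\|w\|_{1,\Omega}\big)
\]
for $w\in H^1\Lambda^{k+1}(\Omega)$. The Hahn--Banach theorem provides the splitting.

Let $u_0$ be the orthogonal projection of $u$ onto the closed forms in $\mathcal H^0\Lambda^k$, and let $u_1=u-u_0$. Since $d:\mathcal H^0\Lambda^k\to\mathcal H^{-1}\Lambda^{k+1}$ has closed range, $\|u_1\|_\Omega\le C\|f\|_{\mathcal H^{-1}}\le C\mathcal E(u)$. By the open mapping theorem, $u_0=d\psi_0+z$ with $\|\psi_0\|_{1,\Omega}+\|z\|_\Omega\le C\|u\|_\Omega$. By Theorem \ref{th:CM}, the forms
\[
\varphi=\mathcal Rf_0+\mathcal Lu_1,\qquad \psi=\psi_0+\mathcal Ru_1,\qquad e=\mathcal Rf_1
\]
have the required properties.
\end{proof}

\subsection{The Auxiliary Space Method}

Let $V$ and $W_i$ be finite-dimensional spaces with inner products $a$ and $a_i$, and let $A$ and $A_i$ be their matrices. Let $\pi_i:W_i\to V$ be linear maps with $\sum_i\pi_iW_i=V$. We use the following form of the fictitious space lemma \cite{Nep,Xu,HX}.

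\begin{theorem}\label{th:asp}
The matrix $B=\sum_i\pi_iA_i^{-1}\pi_i^T$ is positive definite, and
\begin{equation}\label{eq:Binv}
\langle B^{-1}v,v\rangle=\min\Big\{\sum_ia_i(w_i,w_i):\ \sum_i\pi_iw_i=v\Big\}.
\end{equation}
Suppose that every decomposition $v=\sum_i\pi_iw_i$ satisfies $a(v,v)\le C_1\sum_ia_i(w_i,w_i)$, and that every $v$ has a decomposition with $\sum_ia_i(w_i,w_i)\le C_0a(v,v)$. Then $\kappa(BA)\le C_0C_1$.
\end{theorem}

\subsection{Trimmed Isogeometric Spaces}

In direction $i$ we take a degree $p_i\ge1$ and an open knot vector on $[0,1]$ whose interior multiplicities are at most $p_i$. The knots are otherwise arbitrary. Let $S_i$ be the spline space and $S_i^1$ the space of its derivatives. Put $S_i^0=S_i$ in case (N) and $S_i^0=S_i\cap H_0^1(0,1)$ in case (E). Let $p=\max_ip_i$, and let $H$ be the largest support length of a B-spline of $S_1,\dots,S_n$. If all elements have sides at most $h$, then $H\le(p+1)h$. Standard facts on B-splines are taken from \cite{dB}.

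The space $\widehat V^l$ consists of the $l$-forms $\sum_\beta v_\beta\,dx_\beta$ on $Q$ with
\[
v_\beta\in S_1^{\epsilon_1}\otimes\dots\otimes S_n^{\epsilon_n},\qquad
\epsilon_i=1\text{ if }i\in\beta,\quad\epsilon_i=0\text{ otherwise}.
\]
Then $d\widehat V^l\subset\widehat V^{l+1}$. The trimmed space is $V=\widehat V^k|_\Omega$. Every B-spline whose support meets $\Omega$ is kept.

We fix $\delta=1/m$ with $m\in\mathbb N$ such that
\begin{equation}\label{eq:delta}
50\,H\,(1+\log(p+1))\le\delta\le\delta_0 .
\end{equation}
Let $\rho(x)$ be the distance from $x$ to $Q\setminus\Omega$, with $\rho=\infty$ if $\Omega=Q$. The discrete problem is given by an inner product $a$ on $V$, with matrix $A$. We assume that there are $c_1,c_2>0$ such that:
\begin{itemize}
\item[(A1)] $a(v,v)\ge c_1\big(\mathcal E(v)^2+\tau\|v\|_\Omega^2\big)$ for all $v\in V$.
\item[(A2)] $a(v,v)\le c_2\|v\|_{\tau,\Omega}^2$ for all $v\in V$ in case (N), and for all $v\in V$ that vanish on $\{\rho<\delta\}$ in case (E).
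\end{itemize}

\begin{remark}
In case (N), the form \eqref{eq:model} satisfies these assumptions with $c_1=c_2=1$. In case (E), so does \eqref{eq:model} with the added penalty $\eta(\bm n\wedge u,\bm n\wedge v)_{\partial\Omega}$, for every $\eta\ge1/\delta$. A symmetric Nitsche form is covered whenever it satisfies (A1). Bounded, uniformly positive coefficients change only $c_1$ and $c_2$; this includes those produced by a bi-Lipschitz geometry map. For $\Omega=Q$ the boundary terms vanish, and we recover the discrete problems of \cite{EJR}.
\end{remark}

\section{Auxiliary Space Preconditioners}\label{sec:asp}

Subsection \ref{sub:dec} builds a Hiptmair--Xu decomposition of $V$, and Subsection \ref{sub:prec} turns it into a preconditioner. The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $\Omega$, the fixed space $Z$, $c_1$ and $c_2$. The constants are absolute in Lemmas \ref{lem:int} and \ref{lem:cut}, and they depend only on $n$ in Lemmas \ref{lem:pu} and \ref{lem:pi}.

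We use a uniform coarse grid, which need not be aligned with the knots. Its univariate cells are $I_j=((j-1)\delta,j\delta)$, $1\le j\le m$. To each node $y_\alpha=\delta\alpha$, $\alpha\in\{0,\dots,m\}^n$, we attach the box $\omega_\alpha=\{x\in Q:|x-y_\alpha|_\infty<\delta\}$. If $D$ is a union of coarse cells, $D^+$ denotes $D$ enlarged by one layer of cells within $Q$.

\subsection{Discrete Decompositions}\label{sub:dec}

In the first two lemmas we work in one direction. We write $p$ for its degree, $t_i$ for its knots and $S$ for its spline space without boundary conditions. We set
\[
R=6H,\qquad \ell=R/p .
\]
Since $t_{i+p+1}-t_i\le H$, every closed interval of length $H$ in $(0,1)$ contains at least $p+1$ knots, counted with multiplicity. A function \emph{vanishes at the knots} if, at each knot of multiplicity $\mu$, its derivatives of order less than $\mu$ are zero.

\begin{lemma}\label{lem:int}
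Let $J=[x_-,x_+]\subset(0,1)$ have length greater than $4R$, and let $J'=[x_-+2R,x_+-2R]$. Suppose that $G\in H^p(J)$ vanishes at the knots in $J$, and that $G^{(p)}=g_0+g_1$ with $g_0\in H^1(J)$ and $g_1\in L^2(J)$. Put $\mathcal N_U=\ell\|g_0'\|_U+\|g_1\|_U$. Then
\[
\|G^{(p-j)}\|_{J'}\lesssim\ell^j\mathcal N_J,\qquad 0\le j\le p .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a bound for $G$.} Let $U\subset J$ be a closed interval of length $3H$. Choose $p$ knots in its first third and one in its last third. Let $M$ be the B-spline of integral one on these $p+1$ knots. Then $0\le M\le p/H$, so $\|M\|_U\le(p/H)^{1/2}$. Peano's formula for divided differences gives $\int MG^{(p)}=0$. Therefore
\[
\max_U|g_0|\le\Big|\int Mg_0\Big|+(3H)^{1/2}\|g_0'\|_U
\le(p/H)^{1/2}\|g_1\|_U+(3H)^{1/2}\|g_0'\|_U ,
\]
and hence $\|G^{(p)}\|_U\le(1+\sqrt{3p})\|g_1\|_U+3H\|g_0'\|_U\le3p\,\mathcal N_U$.

On each third $U'$ of $U$ the function $G$ has $p$ zeros, so $G^{(p-1)}$ has a zero. The error formula for interpolation at $p-1$ of these zeros gives
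\[
\max_{U'}|G|\le\frac{H^{p-1}}{(p-1)!}\max_{U'}|G^{(p-1)}|
\le\frac{H^{p-1/2}}{(p-1)!}\|G^{(p)}\|_{U'} .
\]
Cover $J$ by intervals $U$ with overlap at most two. Using $H=p\ell/6$ and $p!\ge(p/\mathrm e)^p$, we obtain
\begin{equation}\label{eq:G}
\|G\|_J\lesssim p^2(\mathrm e\ell/6)^p\,\mathcal N_J .
\end{equation}

\emph{Step 2: the derivatives.} Let $y\in[x_-+R,x_+-R]$ and $U_y=(y-R,y+R)$. Put $w_y(x)=1-(x-y)^2/R^2$. For $f\in H^q(U_y)$ with orthonormal Legendre coefficients $\hat f_i$, we have the classical identity \cite[Chapter 3]{Schwab}
\[
|f|_{q,y}^2:=\int_{U_y}w_y^q\,|f^{(q)}|^2
=R^{-2q}\sum_{i\ge q}\hat f_i^{\,2}\prod_{l=0}^{q-1}(i-l)(i+l+1).
\]
Each factor in the product is at most $4p^2$ if $i<2p$. It is at least $p^2$ if $i\ge2p$ and $l\le p$. So the truncation $P$ of the Legendre series to $i<2p$ satisfies
\[
|Pf|_{q,y}\le(2/\ell)^q\|f\|_{U_y},\qquad
|f-Pf|_{q,y}\le\ell^{q'-q}|f|_{q',y}\quad(q\le q'\le p+1).
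\]
Write $G=G_0+G_1$ with $G_i^{(p)}=g_i$, and let $q=p-j$. Apply the first inequality to $G$. Apply the second to $G_0$ with $q'=p+1$ and to $G_1$ with $q'=p$. Since $w_y\le1$,
\[
|G|_{q,y}^2\le3(2/\ell)^{2q}\|G\|_{U_y}^2
+3\ell^{2j}\int_{U_y}w_y^q\big(\ell^2|g_0'|^2+|g_1|^2\big).
\]
Now integrate in $y$. For fixed $x$, the integral of $w_y(x)^q\mathbf 1_{U_y}(x)$ is at most $R\int_{-1}^1(1-t^2)^qdt$, with equality for $x\in J'$. This number is at least $2R/(q+1)$. Dividing by it, we find
\[
\|G^{(q)}\|_{J'}^2\le3(p+1)(2/\ell)^{2q}\|G\|_J^2+3\ell^{2j}\mathcal N_J^2 .
\]
By \eqref{eq:G}, the first term on the right is $\lesssim p^5(\mathrm e/3)^{2p}\ell^{2j}\mathcal N_J^2$. Since $\mathrm e<3$, the lemma follows.
\end{proof}

The next lemma is the central step. It is a degree-uniform relative of the superapproximation property of Nitsche and Schatz \cite{NS}. The proof uses the classical duality between splines and functions vanishing at the knots, and the cut-off functions of \cite[Section 1.3]{Hor}.

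\begin{lemma}[Spline cut-off]\label{lem:cut}
For every coarse cell $I=I_j$ there is a linear map $\mathcal C_j:S\to S$ such that $\mathcal C_js=0$ to the left of $I$ and $\mathcal C_js=s$ to the right of $I$, endpoints included, and
\[
\|\mathcal C_js\|_I\lesssim\|s\|_I,\qquad
\|(\mathcal C_js)'\|_I\lesssim\|s'\|_I+\delta^{-1}\|s\|_I .
\]
\end{lemma}

\begin{proof}
We drop the index of the cell. Choose $J=[x_-,x_+]\subset I$ of length at least $\delta-H$, such that $x_\pm$ are not knots. The interval $J'$ of Lemma \ref{lem:int} has length at least $\delta-25H$.

\emph{Step 1: a smooth cut-off.} Put $b_1=\delta/2$ and $b_i=4R/i$ for $2\le i\le p+1$. By \eqref{eq:delta},
\[
\sum_ib_i\le\delta/2+24H\log(p+1)\le|J'|.
\]
Let $\chi'$ be the convolution of the functions $b_i^{-1}\mathbf 1_{(0,b_i)}$, translated so that its support lies in $J'$. Let $\chi$ be its primitive, rising from $0$ to $1$. The derivative of the $i$-th factor is a measure of total variation $2/b_i$. Since $\delta\ge4R$, it follows that
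\begin{equation}\label{eq:chi}
\|\chi'\|_\infty\le\frac2\delta,\qquad
\|\chi^{(j)}\|_\infty\le\frac{j!}{(2R)^j}\quad(1\le j\le p+1).
\end{equation}

\emph{Step 2: definition of $\mathcal C$.} For $s=\sum_i\beta_iB_i\in S$, where $B_i$ has support $[t_i,t_{i+p+1}]$, let $s_+=\sum_{t_i>x_-}\beta_iB_i$. Let $S_J$ be the span of the B-splines with support in $J$. Define $\mathcal Cs$ as the element of $s_++S_J$ closest to $\chi s$ for the inner product
\[
(v,w)_*=\int_J\big(v'w'+\ell^{-2}vw\big).
\]
The map $\mathcal C$ is linear. Moreover $\mathcal Cs=0$ near $[0,x_-]$ and $\mathcal Cs=s$ near $[x_+,1]$. The error $e=\mathcal Cs-\chi s$ vanishes outside $J$, belongs to $H^1_0(J)$, and is $*$-orthogonal to $S_J$.

\emph{Step 3: a dual function.} Put $g_1=e'$, let $g_0$ be a primitive of $-\ell^{-2}e$, and let $G^{(p)}=g_0+g_1$. Then
\begin{equation}\label{eq:dual}
(e,v)_*=\int_JG^{(p)}v'\qquad\text{for all }v\in H^1_0(J).
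\end{equation}
We have $B_i'=M_i-M_{i+1}$, where $M_i$ is the B-spline of integral one on $t_i,\dots,t_{i+p}$. Taking $v=B_i\in S_J$ shows that $\int M_iG^{(p)}$ has the same value for all $i$ with $[t_i,t_{i+p}]\subset J$. Choose the constant in $g_0$ so that this value is zero. Then the divided differences of $G$ on any $p+1$ consecutive knots in $J$ vanish. Subtract a polynomial of degree less than $p$ so that $G$ vanishes at the first $p$ knots in $J$. By induction, $G$ vanishes at all knots in $J$. Lemma \ref{lem:int} gives
\begin{equation}\label{eq:Gj}
\|G^{(p-j)}\|_{J'}\lesssim\ell^j\|e\|_*,\qquad0\le j\le p .
\end{equation}

\emph{Step 4: the error.} If $\Phi\in H^p(J)$ vanishes at the knots and $v\in S$, piecewise integration by parts gives
\[
\int_J\Phi^{(p)}v'=\Big[\sum_{i=1}^{p}(-1)^{i-1}\Phi^{(p-i)}v^{(i)}\Big]_{x_-}^{x_+}.
\]
There are no interior terms: at a knot of multiplicity $\mu$, $v^{(i)}$ can jump only if $i>p-\mu$, and then $\Phi^{(p-i)}$ is zero there. The pairs $(\Phi,v)=(G,\mathcal Cs)$ and $(\Phi,v)=(\chi G,s)$ give the same boundary terms. Hence $\int_JG^{(p)}(\mathcal Cs)'=\int_J(\chi G)^{(p)}s'$. Taking $v=e$ in \eqref{eq:dual}, we get
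\begin{equation}\label{eq:err}
\|e\|_*^2=\int_JFs'-\int_J\chi'G^{(p)}s,\qquad
F=\sum_{j=1}^p\binom pj\chi^{(j)}G^{(p-j)} .
\end{equation}
The function $F$ lies in $H^1_0(J)$ and is supported in $J'$. Since $\binom pj\ell^j\le R^j/j!$, the bounds \eqref{eq:chi} and \eqref{eq:Gj} imply
\[
\|F\|_J\lesssim\sum_{j\ge1}2^{-j}\|e\|_*\le\|e\|_*,\qquad
\|F'\|_J\lesssim\sum_{j\ge1}2^{-j}\Big(\frac1\ell+\frac{j+1}{2R}\Big)\|e\|_*\lesssim\ell^{-1}\|e\|_* .
\]
Also $\|\chi'G^{(p)}\|_J\lesssim\delta^{-1}\|e\|_*$. We use \eqref{eq:err} once as it stands and once with $\int Fs'=-\int F's$. This gives
\[
\|e\|_*\lesssim\|s'\|_I+\delta^{-1}\|s\|_I
\qquad\text{and}\qquad
\|e\|_*\lesssim\ell^{-1}\|s\|_I .
\]
The first estimate bounds $\|e'\|_I$, and the second yields $\|e\|_I\lesssim\|s\|_I$. As $\mathcal Cs=\chi s+e$, the proof is complete.
\end{proof}

From these cut-offs we obtain a partition of unity that acts on the spline complex.

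\begin{lemma}\label{lem:pu}
There are linear maps $T_\alpha:\widehat V^l\to\widehat V^l$ with $\sum_\alpha T_\alpha=I$, such that $T_\alpha v$ vanishes outside $\omega_\alpha$ and
\[
\|T_\alpha v\|_Q\lesssim\|v\|_{\omega_\alpha},\qquad
\|dT_\alpha v\|_Q\lesssim\|dv\|_{\omega_\alpha}+\delta^{-1}\|v\|_{\omega_\alpha}.
\]
\end{lemma}

\begin{proof}
In one variable, put $\mathcal C_j^0=\mathcal C_j$. For $f\in S^1$ put $\mathcal C_j^1f=(\mathcal C_jF_j)'$, where $F_j\in S$ is the primitive of $f$ with mean zero on $I_j$. Then $\mathcal C_j^1f$ is zero to the left of $I_j$ and equals $f$ to its right. Lemma \ref{lem:cut} and Poincar\'e's inequality give $\|\mathcal C_j^1f\|_{I_j}\lesssim\|f\|_{I_j}$. If $\bar s$ is the mean of $s$ on $I_j$, then
\[
(\mathcal C_j^0s)'-\mathcal C_j^1s'=(\mathcal C_j\bar s)' .
\]
This function is supported in $\overline{I_j}$, and its norm is $\lesssim\delta^{-1}\|s\|_{I_j}$.

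For $\epsilon\in\{0,1\}$ set $\mathcal C_0^\epsilon=I$, $\mathcal C_{m+1}^\epsilon=0$, and $T_j^\epsilon=\mathcal C_j^\epsilon-\mathcal C_{j+1}^\epsilon$ for $0\le j\le m$. These maps sum to the identity, and $T_j^0$ preserves zero boundary values. Their images vanish outside $\omega_j=\{x\in(0,1):|x-j\delta|<\delta\}$, and
\[
\|T_j^\epsilon f\|_{\omega_j}\lesssim\|f\|_{\omega_j},\qquad
\|(T_j^0s)'-T_j^1s'\|_{\omega_j}\lesssim\delta^{-1}\|s\|_{\omega_j}.
\]
Let $T_\alpha$ act as $\bigotimes_iT_{\alpha_i}^{\epsilon_i}$ on the coefficient space $\bigotimes_iS_i^{\epsilon_i}$. Applying the univariate bounds in one variable at a time gives the first estimate, and also $\|dT_\alpha v-T_\alpha dv\|_Q\lesssim\delta^{-1}\|v\|_{\omega_\alpha}$. The second estimate follows.
\end{proof}

The maps $T_\alpha$ serve only in the analysis. The transfer operator, which enters the preconditioner, is explicit. In one variable, let $r_j$ be the continuous function that rises linearly from $0$ to $1$ on the middle third of $I_j$ and is constant on either side. Put $\sigma_j=\sum_ir_j(\xi_i)B_i$, where the $\xi_i$ are the Greville points. Since $\delta\ge3H$, the spline $\sigma_j$ is $0$ to the left of $I_j$ and $1$ to its right. Moreover $0\le\sigma_j\le1$. The B-spline coefficients of $\sigma_j'$ are difference quotients of $r_j$, so $|\sigma_j'|\le3/\delta$. Define
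\begin{equation}\label{eq:Pi}
\widetilde\Pi v=\lambda_0(v)+\sum_{j=1}^m\big(\lambda_j(v)-\lambda_{j-1}(v)\big)\sigma_j .
\end{equation}
Here $\lambda_j(v)$ is the mean of $v$ on $\omega_j$, except that $\lambda_0(v)=v(0)$ and $\lambda_m(v)=v(1)$ in case (E).

In case (N) let $\Pi^0=\widetilde\Pi$. In case (E) let $\Pi^0$ be given by \eqref{eq:Pi} with $\lambda_0=\lambda_m=0$. Put $\Pi^1f=(\widetilde\Pi F)'$, where $F$ is any primitive of $f$. Thus $\Pi^\epsilon$ maps $L^2(0,1)$ into $S^\epsilon$. Finally, $\Pi:L^2\Lambda^l(Q)\to\widehat V^l$ acts on each coefficient as $\bigotimes_i\Pi^{\epsilon_i}$. It is not a projection.

\begin{lemma}\label{lem:pi}
Suppose only that $\delta\ge3H$. Then $d\Pi=\Pi d$ on $H^1\Lambda^l(Q)$ in case (N), and on $H^1_0\Lambda^l(Q)$ in case (E). There are linear maps $K:\widehat V^l\to\widehat V^{l-1}$ with
\begin{equation}\label{eq:hom}
v=\Pi v+dKv+Kdv,\qquad v\in\widehat V^l .
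\end{equation}
For every coarse cell $D$, all $f\in L^2\Lambda^l(Q)$ and all $v\in\widehat V^l$,
\begin{equation}\label{eq:loc}
\|\Pi f\|_D+\delta\|d\Pi f\|_D\lesssim\|f\|_{D^+},\qquad
\|Kv\|_D\lesssim\delta\|v\|_{D^+}.
\end{equation}
\end{lemma}

\begin{proof}
In one variable put $Kf=F-\widetilde\Pi F$. This does not depend on the choice of the primitive $F$, and $K$ maps $S^1$ into $S^0$. For $v\in H^1(0,1)$ in case (N), or $v\in H^1_0(0,1)$ in case (E), we have $\Pi^0v=\widetilde\Pi v$. Hence
\[
(\Pi^0v)'=\Pi^1v',\qquad v-\Pi^0v=Kv',\qquad f-\Pi^1f=(Kf)'.
\]
On $I_j$, the right side of \eqref{eq:Pi} equals $\lambda_{j-1}(v)(1-\sigma_j)+\lambda_j(v)\sigma_j$. Also $|F-\lambda_i(F)|\le\int_{I_j^+}|f|$ on $I_j$ for $i=j-1,j$. It follows that
\[
\|\Pi^0f\|_{I_j}+\delta\|(\Pi^0f)'\|_{I_j}+\|\Pi^1f\|_{I_j}+\delta^{-1}\|Kf\|_{I_j}\lesssim\|f\|_{I_j^+}.
\]
The statements on $\Pi$ follow by tensorization.

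Write $\Pi=\Pi_1\cdots\Pi_n$, where $\Pi_i$ acts in the variable $x_i$. For $i\notin\beta$, let $K_i$ send $f\,dx_i\wedge dx_\beta$ to $(Kf)\,dx_\beta$, with $K$ acting in $x_i$, and let it send $f\,dx_\beta$ to zero. On spline forms, $dK_i+K_id=I-\Pi_i$ and $d\Pi_i=\Pi_id$. The operator $K=\sum_iK_i\Pi_1\cdots\Pi_{i-1}$ therefore satisfies \eqref{eq:hom}, by telescoping, and it satisfies \eqref{eq:loc}.
\end{proof}

We can now define the auxiliary spaces. Let $\mathcal I=\{\alpha:\rho(y_\alpha)\ge2\delta\}$. For $\alpha\in\mathcal I$ we have $\omega_\alpha^+\subset\Omega$, and $\rho\ge\delta$ on $\omega_\alpha$. Set
\[
W_\alpha=\{v\in\widehat V^k:\ v=0\text{ outside }\omega_\alpha\},\qquad
W_\Gamma=\sum_{\alpha\notin\mathcal I}W_\alpha|_\Omega .
\]
These spaces are spanned by B-splines. The elements of the layer space $W_\Gamma$ vanish where $\rho>3\delta$, and $W_\Gamma=\{0\}$ if $\Omega=Q$.

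Let $X^l$ be the space of $l$-forms on $Q$ whose coefficients are continuous and piecewise multilinear on the coarse grid. In case (E) we keep only the nodal functions whose nodes have distance at least $3\delta$ from $\mathbb R^n\setminus\Omega$.

\begin{lemma}\label{lem:clem}
For every $\varphi\in\mathcal H^1\Lambda^l$ there are an extension to $Q$, again denoted by $\varphi$, and a form $\varphi_\delta\in X^l$ such that
\[
\|\varphi_\delta\|_Q\lesssim\|\varphi\|_\Omega,\qquad
\delta^{-1}\|\varphi-\varphi_\delta\|_Q+\|\varphi_\delta\|_{1,Q}\lesssim\|\varphi\|_{1,\Omega}.
\]
The extension lies in $H^1\Lambda^l(Q)$, and in $H^1_0\Lambda^l(Q)$ in case (E).
\end{lemma}

\begin{proof}
In case (N) use Stein's extension, which is bounded in $L^2$ and in $H^1$. In case (E) extend by zero. Take the mean of $\varphi$ on $\omega_\alpha$ as the nodal value at $y_\alpha$. If all nodes are kept, the claims are the usual estimates for Cl\'ement's operator.

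In case (E), let $\zeta$ be the part that belongs to the omitted nodes. Then $\|\zeta\|_Q\lesssim\|\varphi\|_\Sigma$, where $\Sigma$ is the part of $\Omega$ within distance $4\delta$ of $\partial\Omega$. Hardy's inequality gives $\|\varphi\|_\Sigma\lesssim\delta\|\varphi\|_{1,\Omega}$. Finally $\|\zeta\|_{1,Q}\lesssim\delta^{-1}\|\zeta\|_Q$. Removing $\zeta$ thus preserves the estimates.
\end{proof}

For a tuple $\bm w=((w_\alpha)_{\alpha\in\mathcal I},\varphi_\delta,\psi_\delta,z)$ in $\prod_{\alpha\in\mathcal I}W_\alpha\times X^k\times X^{k-1}\times Z$, put
\begin{align*}
\pi\bm w&=\Big(\sum_{\alpha\in\mathcal I}w_\alpha+\Pi\varphi_\delta+d\Pi\psi_\delta+\Pi z\Big)\Big|_\Omega,\\
\|\bm w\|^2&=\sum_{\alpha\in\mathcal I}\|w_\alpha\|_{\tau,Q}^2+\|\varphi_\delta\|_{1,Q}^2+\tau\|\varphi_\delta\|_Q^2+\tau\|\psi_\delta\|_{1,Q}^2+\tau\|z\|_\Omega^2 .
\end{align*}

\begin{lemma}\label{lem:cont}
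For every such tuple, $a(\pi\bm w,\pi\bm w)\lesssim\|\bm w\|^2$.
\end{lemma}

\begin{proof}
In case (E), the form $\pi\bm w$ vanishes on $\{\rho<\delta\}$. This follows from \eqref{eq:loc} and the definitions of $\mathcal I$, $X^l$ and $\delta_0$. So (A2) applies in both cases, and it suffices to bound $\|\pi\bm w\|_{\tau,\Omega}$.

Each point lies in at most $2^n$ boxes, which takes care of the sum over $\alpha$. By Lemma \ref{lem:pi}, $\Pi$ is bounded in $L^2(Q)$, $d\Pi\varphi_\delta=\Pi d\varphi_\delta$ and $d\Pi\psi_\delta=\Pi d\psi_\delta$. The form $d\Pi\psi_\delta$ is closed. Finally, $d\Pi z=\Pi dz=0$ in $\Omega$ because $\delta\le\delta_0$, and $\|z\|_Q\lesssim\|z\|_\Omega$ because $Z$ is finite-dimensional.
\end{proof}

\begin{theorem}[Trimmed Hiptmair--Xu decomposition]\label{th:HX}
Let $\tau>0$, and assume \eqref{eq:delta}, (A1) and (A2). Every $u\in V$ can be written as $u=u_\Gamma+\pi\bm w$, with $u_\Gamma\in W_\Gamma$ and
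\[
a(u_\Gamma,u_\Gamma)+\|\bm w\|^2\lesssim a(u,u).
\]
\end{theorem}

\begin{proof}
It suffices to find $\bm w$ such that
\begin{equation}\label{eq:goal}
u-\pi\bm w\in W_\Gamma,\qquad \|\bm w\|^2\lesssim\mathcal E(u)^2+\tau\|u\|_\Omega^2 .
\end{equation}
Indeed, (A1), Lemma \ref{lem:cont} and the triangle inequality then bound $u_\Gamma=u-\pi\bm w$.

Let $\hat u\in\widehat V^k$ be any spline form with $\hat u|_\Omega=u$. We have no bound on $\hat u$ outside $\Omega$, and none will be used.

Suppose first that $\tau\delta^2\ge1$. Take $w_\alpha=T_\alpha\hat u$ for $\alpha\in\mathcal I$, and let the other components be zero. Then $u-\pi\bm w=\sum_{\alpha\notin\mathcal I}T_\alpha\hat u|_\Omega$. Lemma \ref{lem:pu} gives \eqref{eq:goal}, since $\delta^{-2}\le\tau$.

Suppose now that $\tau\delta^2<1$. Write $u=\varphi+d\psi+z+e$ as in Proposition \ref{prop:reg}. Extend $e$ by zero. Extend $\varphi$ and $\psi$, and choose $\varphi_\delta$ and $\psi_\delta$, by Lemma \ref{lem:clem}. The decomposition implies $\|\varphi\|_\Omega\lesssim\|u\|_\Omega+\delta\mathcal E(u)$. Hence the contributions of $\varphi_\delta$, $\psi_\delta$ and $z$ to $\|\bm w\|^2$ obey the bound in \eqref{eq:goal}.

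Define the spline forms
\[
v=Kd\hat u+\Pi(\varphi-\varphi_\delta+e),\qquad
\phi=K\hat u+\Pi(\psi-\psi_\delta),\qquad
r=\Pi(\hat u-\varphi-d\psi-z-e).
\]
By \eqref{eq:hom} and $\Pi d\psi=d\Pi\psi$,
\[
\hat u=r+v+d\phi+\Pi\varphi_\delta+d\Pi\psi_\delta+\Pi z\qquad\text{in }Q.
\]
Let $U=\bigcup_{\alpha\in\mathcal I}\omega_\alpha$, so that $U^+\subset\Omega$. By \eqref{eq:loc}, $r$ vanishes on $U$. Hence $T_\alpha r=0$ for $\alpha\in\mathcal I$. We set
\[
w_\alpha=T_\alpha v+dT_\alpha\phi\in W_\alpha,\qquad\alpha\in\mathcal I .
\]
Then
\[
u-\pi\bm w=\sum_{\alpha\notin\mathcal I}\big(T_\alpha(r+v)+dT_\alpha\phi\big)\big|_\Omega\in W_\Gamma .
\]

It remains to estimate the $w_\alpha$. Formula \eqref{eq:hom} gives $dKd\hat u=d\hat u-\Pi d\hat u$ and $dK\hat u=\hat u-\Pi\hat u-Kd\hat u$. Combining these identities with \eqref{eq:loc}, Lemma \ref{lem:clem} and Proposition \ref{prop:reg}, we obtain
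\[
\delta^{-1}\|v\|_U+\|dv\|_U\lesssim\mathcal E(u),\qquad
\delta^{-1}\|\phi\|_U+\|d\phi\|_U\lesssim\|u\|_\Omega+\delta\mathcal E(u).
\]
Since $dw_\alpha=dT_\alpha v$, Lemma \ref{lem:pu} and the bounded overlap of the boxes yield
\[
\sum_{\alpha\in\mathcal I}\|dw_\alpha\|_Q^2\lesssim\mathcal E(u)^2,\qquad
\sum_{\alpha\in\mathcal I}\|w_\alpha\|_Q^2\lesssim\|u\|_\Omega^2+\delta^2\mathcal E(u)^2 .
\]
As $\tau\delta^2<1$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Construction of the Preconditioners}\label{sub:prec}

We pass to matrix notation. Let $E_\alpha$ and $E_\Gamma$ represent the inclusions of $W_\alpha$, $\alpha\in\mathcal I$, and of $W_\Gamma$ in $V$. Let $A_\alpha$ be the matrix of $(\cdot,\cdot)_{\tau,Q}$ on $W_\alpha$. The matrix $A_\Gamma=E_\Gamma^TAE_\Gamma$ is a principal submatrix of $A$. The smoother is
\[
\bm S^{-1}=E_\Gamma A_\Gamma^{-1}E_\Gamma^T+\sum_{\alpha\in\mathcal I}E_\alpha A_\alpha^{-1}E_\alpha^T .
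\]
Let $\bm L_l$ and $\bm M_l$ be the $H^1(Q)$ and $L^2(Q)$ Gram matrices of $X^l$, and let $\bm M_Z$ be the $L^2(\Omega)$ Gram matrix of $Z$. Let $\bm P_l$ and $\bm P_Z$ represent $\Pi$ on $X^l$ and on $Z$, followed by restriction to $\Omega$. Let $\bm D$ represent $d$ on trimmed $(k-1)$-forms. The preconditioner is
\begin{equation}\label{eq:B}
\begin{split}
B=\bm S^{-1}&+\bm P_k(\bm L_k+\tau\bm M_k)^{-1}\bm P_k^T\\
&+\tau^{-1}\bm D\bm P_{k-1}\bm L_{k-1}^{-1}\bm P_{k-1}^T\bm D^T
+\tau^{-1}\bm P_Z\bm M_Z^{-1}\bm P_Z^T .
\end{split}
\end{equation}
For the three-dimensional $\bm{curl}$ problem, $\bm D$ is the discrete gradient, and \eqref{eq:B} contains four scalar Poisson-type solves. For the $div$ problem, $\bm D$ is the discrete curl, and there are six. All of them use trilinear elements on a uniform grid.

\begin{theorem}[Main theorem]\label{th:main}
Let $\Omega\subset(0,1)^n$ be a Lipschitz domain, let $0\le k\le n-1$, and consider case (N) or case (E). Let $\delta$ satisfy \eqref{eq:delta}, and let $a$ satisfy (A1) and (A2). Then
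\[
\kappa(BA)\le C ,
\]
where $C$ depends only on $\Omega$, the fixed space $Z$, $c_1$ and $c_2$. In particular, $C$ is independent of $\tau>0$, of $\delta$, of the degrees, of the knots and their multiplicities, and of the way in which $\partial\Omega$ cuts the elements.
\end{theorem}

\begin{proof}
The matrix \eqref{eq:B} is that of Theorem \ref{th:asp} for the spaces $W_\Gamma$, $W_\alpha$, $X^k$, $X^{k-1}$ and $Z$. The sum of the squared auxiliary norms is $a(u_\Gamma,u_\Gamma)+\|\bm w\|^2$. Lemma \ref{lem:cont} and the triangle inequality bound $C_1$, and Theorem \ref{th:HX} bounds $C_0$.
\end{proof}

Any inverse in \eqref{eq:B} may be replaced by a spectrally equivalent matrix. The bound then also depends on the equivalence constants.

\begin{remark}[Operation count]
Take simple uniform knots of spacing $h$ and the smallest $\delta$ allowed by \eqref{eq:delta}. Put $N=h^{-n}$ and $q=\delta/h=O(p\log(p+1))$.

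Each $W_\alpha$ is built from a tensor product of univariate complexes. In $L^2$-orthonormal singular bases of the univariate derivatives, $A_\alpha$ is block diagonal with blocks of size at most $\binom nk$. As in fast diagonalization \cite{ST}, all box solves together cost $O(Nq)$ operations.

The layer consists of $O(\delta^{1-n})$ coarse cells, each carrying $O(q^n)$ unknowns. For $n=3$, the cells in each boundary chart lie over a planar grid with bounded multiplicity. Nested dissection \cite{George} then factors $A_\Gamma$ in $O(\delta^{-3}q^9)=O(Nq^6)$ operations, and each solve costs $O(q^4N^{2/3}\log N)$. For fixed $p$, the smoother thus has linear cost. These counts, like Theorem \ref{th:main}, refer to exact arithmetic.
\end{remark}

\section{Sharpness Results}\label{sec:sharp}

Since B-splines have supports of length at most $H$, one might expect $\delta\ge CH$ to be sufficient. We show that it is not. In this section we consider case (N) with $1\le k\le n-1$ and $a=(\cdot,\cdot)_{\tau,\Omega}$. All degrees equal $p$, and the interior knots are simple and uniform with spacing $h$, where $1/h$ is even. Thus $H=(p+1)h$ for small $h$.

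\begin{theorem}\label{th:sharp}
Let $0<\theta<1$ and $L=\frac{\theta}{4\pi}p\log p$. There is $c>0$, depending only on $n$, such that the following holds for $p\ge p_0(\theta)$, $h\le h_0(p,\theta)$ and every $\tau>0$.
\begin{itemize}
\item[(i)] \emph{Boxes.} Let $\Omega=Q$ and $3H\le\delta\le Lh/2$. Then the preconditioner \eqref{eq:B} satisfies
\[
\kappa(BA)\ge c\exp\big(p^{1-\theta}/2\big).
\]
\item[(ii)] \emph{Layer.} Let $\Omega=(\frac12,1)\times(0,1)^{n-1}$. Let $B_L$ be the exact solver on a nonzero subspace of $V$ whose elements vanish for $x_1>\frac12+Lh$. Let $\widehat A$ be the matrix of $(\cdot,\cdot)_{\tau,Q}$ on $\widehat V^k$, and let $\bm R$ represent restriction to $\Omega$. If $B=B_L+\bm R\widehat B\bm R^T$ is positive definite and $0\le\widehat B\le\hat c\,\widehat A^{-1}$, then
\[
\kappa(BA)\ge c\,p^{1-\theta}/\hat c .
\]
\end{itemize}
\end{theorem}

In (ii) we have $Z=\{0\}$. The proof of Lemma \ref{lem:cont}, carried out on $Q$, shows that the terms of \eqref{eq:B} other than the layer solve have the form $\bm R\widehat B\bm R^T$, with $\hat c$ depending only on $n$. So the layer cannot be made thinner in order, whatever the size of the boxes.

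For the proof, let $\mathcal S$ be the space of splines of degree $p-1$ on $\mathbb R$ with simple integer knots, where $p\ge8$. Put
\[
\zeta(x)=\cos(\pi x-p\pi/2),\qquad r=\lfloor p/4\rfloor,\qquad\gamma=4\pi/p,\qquad\mu_t=\pi\tan(t\pi/p).
\]
For $0\le t,t'\le r$ we have
\begin{equation}\label{eq:mu}
\mu_t\le\gamma t\le\pi,\qquad|\mu_t-\mu_{t'}|\ge\pi^2|t-t'|/p .
\end{equation}
Note that $\gamma L=\theta\log p$. The splines in the next lemma are Schoenberg's exponential splines \cite{Sch}.

\begin{lemma}\label{lem:exp}
(a) For $j=0,\dots,r$ there is $s_j\in\mathcal S$ with
$|s_j(x)-\mathrm e^{-\mu_jx}\zeta(x)|\le C5^{-p/2}\mathrm e^{-\mu_jx}$ on $\mathbb R$, where $C$ is absolute.

(b) For $t=\frac12,\frac32,\dots,r-\frac12$, the function $\mathrm e^{\pm\mu_tx}\zeta(x)$ is a multiple of the $p$-th derivative of $\mathrm e^{\pm\mu_tx}\sin\pi x$. It is orthogonal to all compactly supported elements of $\mathcal S$.
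\end{lemma}

\begin{proof}
We have $\pm\mu_t+i\pi=|\mu_t+i\pi|\,\mathrm e^{i(\pi/2\mp t\pi/p)}$. This gives the first claim in (b). The second follows by integrating by parts $p$ times, because $\sin\pi x$ vanishes at the knots.

For (a), put $z_l=-\mu_j+il\pi$ and consider $\sum_{l\text{ odd}}z_l^{-p}\mathrm e^{z_lx}$. This function is real. By Poisson summation its $p$-th derivative is a sum of point masses at the integers, so it lies in $\mathcal S$. The terms $l=\pm1$ add up to $2(-1)^j|z_1|^{-p}\mathrm e^{-\mu_jx}\zeta(x)$. For $|l|\ge3$ we use $|z_1/z_l|^2\le2/(1+l^2)$. Normalizing gives $s_j$.
\end{proof}

We also use the density $f$ of a sum of independent exponential random variables with distinct rates $\nu_1,\dots,\nu_r$. On $(0,\infty)$ it satisfies
\begin{equation}\label{eq:hypo}
f(x)=\sum_j\beta_j\mathrm e^{-\nu_jx},\qquad
\beta_j=\frac{\prod_i\nu_i}{\prod_{i\ne j}(\nu_i-\nu_j)},\qquad
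\int_0^\infty f(x)\mathrm e^{zx}dx=\prod_j\frac{\nu_j}{\nu_j-z},
\end{equation}
where $\operatorname{Re}z<\min_j\nu_j$. Moreover $0\le f\le\min_j\nu_j$.

\begin{proof}[Proof of Theorem \ref{th:sharp}(i)]
Take $\nu_j=\mu_{j-1/2}$ and $F(x)=\int_0^xf$. The distribution function $F$ increases with the rates, and $\nu_j\le\gamma j$. For the rates $\gamma j$ it equals $(1-\mathrm e^{-\gamma x})^r$. Hence
\[
0\le F\le(1-\mathrm e^{-\gamma L})^r\le\varepsilon:=\exp(-rp^{-\theta})\qquad\text{on }[0,L].
\]
On $(0,\infty)$, the function $F-1$ is a combination of the $\mathrm e^{-\nu_jx}$. If $s\in\mathcal S$ is supported in $[0,L]$, Lemma \ref{lem:exp}(b) therefore gives $\int s\zeta=\int s\zeta F$. Integer translations change only the sign of $\zeta$. Thus
\begin{equation}\label{eq:small}
\Big|\int s\zeta\Big|\le\varepsilon\int|s|
\qquad\text{if }s\in\mathcal S\text{ is supported in an interval of length }L .
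\end{equation}

Define $\Psi(v)=\int_Q\zeta(x_1/h)\,v_{1\dots k}\,dx$, where $v_{1\dots k}$ is the coefficient of $dx_1\wedge\dots\wedge dx_k$. We apply \eqref{eq:small} on lines parallel to the first axis. For $v\in W_\alpha$ with $2\le\alpha_1\le m-2$, this gives
\[
|\Psi(v)|\le\varepsilon|\omega_\alpha|^{1/2}\|v\|_Q .
\]
For the other $\alpha$ the same bound holds with $1$ in place of $\varepsilon$, and their boxes have total volume $O(\delta)$. If $v$ is in the range of $\Pi$, then on each line $v_{1\dots k}$ is a combination of the disjointly supported splines $\sigma_j'$. Hence $|\Psi(v)|\le(\varepsilon+\sqrt{2\delta})\|v\|_Q$. This applies to $\Pi\varphi_\delta$ and to $d\Pi\psi_\delta=\Pi d\psi_\delta$.

The number $\langle B\Psi,\Psi\rangle$ is the sum of the squared dual norms of $\Psi$ on the auxiliary spaces. Here $W_\Gamma$ and $Z$ are trivial, so
\[
\langle B\Psi,\Psi\rangle\le C\tau^{-1}(\varepsilon^2+\delta).
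\]
On the other hand, $u=s_0(x_1/h)\,dx_1\wedge\dots\wedge dx_k\in V$ is closed. By Lemma \ref{lem:exp}(a), for large $p$,
\[
\langle A^{-1}\Psi,\Psi\rangle\ge\frac{\Psi(u)^2}{\tau\|u\|_Q^2}\ge\frac1{4\tau}.
\]
Thus $\lambda_{\min}(BA)\le4C(\varepsilon^2+\delta)$. The box solves are exact, so $\lambda_{\max}(BA)\ge1$. For small $h$ we have $\delta\le\varepsilon^2$. Since $2r\ge p/2-2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}(ii)]
Now take $\nu_j=\mu_j$ in \eqref{eq:hypo}, and put $s=\sum_{j=1}^r\beta_js_j\in\mathcal S$. By \eqref{eq:mu},
\[
\sum_j|\beta_j|\le\sum_j\frac{\gamma^r\,r!}{(\pi^2/p)^{r-1}(j-1)!\,(r-j)!}
=\gamma r(8/\pi)^{r-1}\le\pi\,3^{p/4}.
\]
Since $3^{1/4}5^{-1/2}<0.6$, Lemma \ref{lem:exp}(a) and $\int f^2\le\mu_1$ give
\begin{equation}\label{eq:s}
|s-f\zeta|\le C\,0.6^p\,\mathrm e^{-\mu_1x}\ \text{ on }(0,\infty),\qquad
\|s\|_{(0,\infty)}^2\le C/p .
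\end{equation}

Let $\nu=\mu_{1/2}$ and $g(x)=\mathrm e^{\nu x}\zeta(x)$. Then $\pi^2/(2p)\le\nu\le\gamma/2$ and $\mu_1\ge2\nu$. We have $\zeta^2=\frac12(1\pm\cos2\pi x)$. The product in \eqref{eq:hypo} has modulus at most $1$ at $z=\nu+2\pi i$. At $z=\nu$ it is at least $\exp(\nu\sum_j1/\mu_j)$. Since $1/\mu_j\ge p/(\pi^2j)-1$, this is at least $\mathrm e^{-\pi/2}\sqrt r$. Together with \eqref{eq:s}, we obtain for large $p$
\begin{equation}\label{eq:pair}
\int_0^\infty sg\ge2c_0\sqrt p,
\end{equation}
where $c_0>0$ is absolute. Also
\[
\|g\|_{(-\infty,L)}\le(2\nu)^{-1/2}\mathrm e^{\nu L}\le\pi^{-1}p^{(1+\theta)/2}.
\]

Put $M=1/(2h)$, and let $\tilde s\in\mathcal S$ agree with $s$ on $(L,M)$. By Lemma \ref{lem:exp}(b), integrating $\int_{-M}^M\tilde sg$ by parts $p$ times leaves only terms at $\pm M$. Equivalence of norms for polynomials on the two end elements gives
\[
\Big|\int_{-M}^M\tilde sg\Big|
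\le C_p\big(\mathrm e^{-\nu M}\|\tilde s\|_{(-M,M)}+\mathrm e^{(\nu-\mu_1)M}\big).
\]
We insert this in the identity
\[
\int_0^Msg=\int_0^Lsg-\int_{-M}^L\tilde sg+\int_{-M}^M\tilde sg .
\]
For large $M$, \eqref{eq:pair} then yields $c_0\sqrt p\le p^{(1+\theta)/2}\big(\|s\|_{(0,M)}+\|\tilde s\|_{(-M,M)}\big)$. By \eqref{eq:s}, for $p\ge p_0(\theta)$,
\begin{equation}\label{eq:ext}
\|\tilde s\|_{(-M,M)}^2\ge\tfrac14c_0^2\,p^{-\theta}\ge c\,p^{1-\theta}\|s\|_{(0,M)}^2 .
\end{equation}

The form $u=s((x_1-\frac12)/h)\,dx_1\wedge\dots\wedge dx_k\in V$ is closed. Suppose that $\hat v\in\widehat V^k$ agrees with $u$ for $x_1>\frac12+Lh$. Applying \eqref{eq:ext} on each line parallel to the first axis gives
\[
\|\hat v\|_{\tau,Q}^2\ge\tau\|\hat v\|_Q^2\ge c\,p^{1-\theta}a(u,u).
\]
We have $B\le B':=B_L+\hat c\,\bm R\widehat A^{-1}\bm R^T$. Formula \eqref{eq:Binv} for $B'$ shows that
\[
\langle B^{-1}u,u\rangle\ge\langle B'^{-1}u,u\rangle\ge c\,\hat c^{-1}p^{1-\theta}a(u,u).
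\]
This bounds $\lambda_{\min}(BA)$ from above. Since $B_L$ is an exact solver, $\lambda_{\max}(BA)\ge1$, and the claim follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

The isogeometric Hiptmair--Xu theorem of \cite{EJR} extends from the cube to trimmed Lipschitz domains, with a bound that is also independent of the degree, the knots and the cut. The Jacobi smoother is replaced by box solves and one layer solve, on a scale $\delta$ satisfying \eqref{eq:delta}. The auxiliary Poisson problems are of lowest order. For maximally smooth splines, the scale $ph\log p$ has the smallest possible order for this construction.

Several questions remain. The constants in \eqref{eq:delta} and in Theorem \ref{th:sharp} are far apart, and the lower bounds are asymptotic in $p$. We report no computations, so the best choice of $\delta$ at moderate degree is not determined. Mixed boundary conditions are not covered. Finally, on strongly graded meshes it would be cheaper to let $\delta$ follow the local size of the B-spline supports.

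\end{document}
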